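# The Price of a Switching Limit in Batched Bandits: An Emulation Approach to Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm can be kept from changing arms too often by allowing only $s$ switches in each batch of $B$ plays. Mwai, Malekipirbazari and Johansson showed that this limit does not affect the leading term of best-arm identification as the error probability $\delta$ vanishes, and asked for an upper bound that displays its cost. We give one for all $K$-armed bandits with i.i.d. rewards. Every algorithm with batch size $B$ can be emulated under the limit, with the same output distribution, using at most $11K/(s+1)$ extra batches in expectation, however long it runs. Gaussian best-arm identification shows that no general bound below $(1-2\delta)K/(s+1)-1$ is possible.

Our emulator is randomized, and deterministic emulators cannot match it. For $1\le s\le K-2$ and $B\ge K^3$, we determine their optimal worst-case overhead to within two batches. It is $K-(1+o(1))\sqrt{\pi K/2}$ for $s=1$, and it stays linear in $K$ as long as $s=O(\log K)$. We do not show that the randomized emulator is computationally efficient. A simple variant, which respects the limit only on average, has overhead $\lceil (K-1)/s\rceil$.

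## 1 Introduction

Changing a treatment or reconfiguring a production line can cost far more than repeating the current action. An experimenter who has a good exploration algorithm may therefore be unable to run it as written. We ask how much longer the experiment must take when changes are rationed.

Mwai, Malekipirbazari and Johansson [12] study this question for fixed-confidence pure exploration. They group plays into batches of size $B$ and permit $s$ switches per batch. By adapting Track-and-Stop [8], they obtain algorithms that match their lower bound as $\delta\to0$ with $B$ fixed. The effect of $s$ disappears in that limit, and they leave open an upper bound that accounts for it. Work on batched exploration with few rounds [9, 14] places no limit on the number of arms in a batch.

We convert an arbitrary unconstrained algorithm into a constrained one. Some arms are played ahead of time, and their rewards are stored until the algorithm asks for them, as in the reduction of Joulani et al. [10] for delayed feedback. The cost is the stock of rewards left unused at the end. Tracking bounds give such conversions: the bound of [12, Lemma 1] leads to $O(K^2)$ extra batches, and that of Degenne et al. [6, Theorem 6] to $O(K\log K)$. Refilling one arm at a time costs at most $K-1$. None of these bounds improves as $s$ grows.

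Managing the stock resembles a cup game [7], where randomization is known to help against oblivious adversaries [2]. Long runs are a known obstacle there. Without spare capacity, no monotone stateless strategy has sublogarithmic backlog at arbitrarily late times [11]. We also have no spare capacity, since real and emulated batches have the same size. Our guarantee is nevertheless independent of time, because the stock has an exactly invariant distribution.

**Main contributions.** **1)** We prove a lower bound on the overhead of deterministic emulators (Section 3). A water-filling rule matches it to within two batches when $1\le s\le K-2$ and $B\ge K^3$ (Section 4.1). **2)** We construct a randomized emulator that obeys the limit in every batch and has expected overhead at most $11K/(s+1)$, for every batch size and run length (Sections 4.2–4.3). This beats the deterministic optimum by a factor of order $\log K$ when $s\approx\log K$. **3)** We deduce an upper bound on the stopping batch that is explicit in $s$ and holds at every confidence level, answering the question of [12] (Section 4.4).

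## 2 Problem Formulation

There are $K\ge2$ arms, each with i.i.d. rewards from an arbitrary distribution. Let $\mathbb N=\{0,1,\dots\}$. For a vector $x$, write $|x|=\sum_a x_a$ and $x(A)=\sum_{a\in A}x_a$, and let $\|x\|_0$ be the size of its support. The unit vector at $a$ is $\mathbb 1_a$. Inequalities between vectors are coordinatewise.

A batched algorithm $\phi$ repeatedly selects a vector $c\in\mathbb N^K$ of plays with $|c|=B$ and observes the rewards. It stops after $\beta$ batches and returns an answer. Fix $0\le s\le K-1$ and put $m=s+1$. As in [12], the batches that can be played with at most $s$ switches are
$$\mathcal C^K_{B,s}=\{c\in\mathbb N^K:\ |c|=B,\ \|c\|_0\le m\}.$$
An algorithm is *$s$-limited* if all its batches lie in this set. It is *$s$-limited on average* if $\mathbb E[\sum_{b\le\beta}S^b]\le s\,\mathbb E[\beta]$, where $S^b$ counts the switches inside batch $b$. A best-arm algorithm is *$\delta$-PAC* if, on every instance, it stops with a suboptimal arm with probability at most $\delta$.

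An *$s$-emulator* receives requests $p(1),p(2),\dots\in\mathbb N^K$ with $|p(t)|=B$, one per round. Before the first request and after each request, it may play any number of batches from $\mathcal C^K_{B,s}$, including none. Its choices depend only on the requests so far and on its own random seed.

Let $P(t)=\sum_{i\le t}p(i)$, and let $N(t)$ count the emulator's plays up to the end of round $t$. We require $N(t)\ge P(t)$. The *stock* is $N(t)-P(t)$, and the *overhead* is
$$R_t=|N(t)-P(t)|/B.$$
Thus $R_t$ is the number of batches played minus $t$.

**Observation 1.** *Suppose an $s$-emulator has $\mathbb E[R_t]\le R$ for every $t$ and every fixed request sequence. Then every batched algorithm $\phi$ has an $s$-limited version $\phi'$ with the same output distribution and $\mathbb E[\beta_{\phi'}]\le\mathbb E[\beta_\phi]+R$ on every instance.*

To see this, draw an infinite list of rewards for each arm in advance. Send each batch of $\phi$ to the emulator as a request, and answer the $n$-th request for an arm with that arm's $n$-th reward. This reward has been observed because $N\ge P$. The run of $\phi$ depends only on the lists and its own seed. Conditionally on these, the requests and $\beta_\phi$ are fixed, and $\beta_{\phi'}=\beta_\phi+R_{\beta_\phi}$.

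Call an arm *short* if $N_a<P_a$. The *single-arm emulator* plays a full batch of each short arm. All its stocks stay below $B$, so its overhead is at most $K-1$.

## 3 Lower Bounding the Number of Extra Batches

When $B\ge K$, a first request that contains every arm forces any emulator to have overhead at least $\lceil K/m\rceil-1$. A standard change of measure shows that best-arm identification faces the same obstacle, however the algorithm is designed.

**Proposition 1.** *Consider unit-variance Gaussian arms with means in $\mathbb R^K$. Every $\delta$-PAC algorithm that is $s$-limited, even on average, satisfies*
$$\mathbb E_\mu[\beta]\ge(1-2\delta)\frac{K}{s+1}$$
*for every $\mu$ with a unique best arm. If $B\ge K$, some unconstrained $\delta$-PAC algorithm has $\inf_\mu\mathbb E_\mu[\beta]=1$.*

### 3.1 A Lower Bound for Deterministic Emulators

Let $\Gamma=\Gamma(K,s,B)$ be the least integer such that some deterministic $s$-emulator has $R_t\le\Gamma$ for all $t$ and all request sequences. For $1\le s\le K-2$, set $q=\lfloor (K-1)/m\rfloor$, $r=qm+1$ and
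$$U=\frac{r}{1-\frac{s(K-r)}{m(K-1)}}\ \prod_{j=1}^{q}\frac{jm}{jm+1}.\tag{1}$$
When $m$ divides $K-1$, the factor in front of the product is simply $K$.

**Theorem 1.** *For $1\le s\le K-2$ and every $B$,*
$$\Gamma\ \ge\ K-\big\lfloor U(1+K^2/B)\big\rfloor .$$

Both results are proved in Appendix A. Theorem 1 also covers randomized emulators whose overhead bound holds almost surely. There are only countably many finite request sequences, so one seed works for all of them.

The adversary spends part of each request on making one arm short. The emulator can then never save a batch, and one of its $m$ arms is dictated. The rest of the request drains a shrinking set of arms, as in cup-game lower bounds. The emulator may have built up an uneven stock beforehand, so we also show that it cannot profit from unevenness indefinitely.

## 4 Emulation Algorithms

### 4.1 Deterministic Batch Filling

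The *water-filling emulator* repeats the following step while some arm is short. It selects the $m$ arms with the largest deficits $P_a-N_a$. It then assigns $B$ plays one at a time, each to a selected arm whose current deficit is largest.

**Theorem 2.** *For $1\le s\le K-2$ and $B>K^2$, the overhead of the water-filling emulator never exceeds $K-\lfloor U(1-K^2/B)\rfloor$. If $B\ge K^3$, then $|\Gamma-(K-U)|\le2$ and, with universal constants,*
$$\ln\frac KU=\frac{\ln (K/m)+O(1)}{m},\qquad \Gamma=\Theta\Big(K\min\Big\{1,\frac{\ln(2K/m)}{m}\Big\}\Big).\tag{2}$$

The proof is in Appendix B. If $U$ is not an integer, Theorems 1 and 2 give the exact value $\Gamma=K-\lfloor U\rfloor$ for all large $B$. For eight arms, as in the experiments of [12], this value is $5,4,3$ for $s=1,2,3$.

For $s=1$, Wallis' formula gives $U\sim\sqrt{\pi K/2}$. Doubling the number of arms per batch thus saves only a vanishing fraction of the single-arm overhead. Even for $s=\lceil\ln K\rceil$, the overhead is $(1-1/e+o(1))K$.

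### 4.2 Meeting the Limit on Average

Our randomized emulators are built on one rule: keep playing the same arm until the stock of another runs out. Let $\Omega_p$ be the set of words of length $B$ in which each arm $a$ occurs $p_a$ times.

**The relay.** Given a stock $x\in\mathbb N^K$ and a word $\omega\in\Omega_p$, play $\omega_1$ and make it the *active* arm. For $i=2,\dots,B$, let $a=\omega_i$ and let $j$ be the active arm.

- If $a\ne j$ and $x_a\ge1$, serve $a$ from the stock, play $j$, and set $x\leftarrow x-\mathbb 1_a+\mathbb 1_j$.
- Otherwise, play $a$ and make it active.

Write $\Psi(x,\omega)$ for the final stock. The batch played is $\Psi(x,\omega)-x+p$.

The relay is a discrete analogue of the switched arrival system [4], whose invariant measure is studied in [13]. Handing motion from one coordinate to another so as to preserve a measure is also the idea of event-chain Monte Carlo [3]. Here, a uniformly shuffled request leaves a uniformly distributed stock uniform, whatever the request is.

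**Proposition 2.** *For $s\ge1$, every batched algorithm has a version that is $s$-limited on average, has the same output distribution, and plays exactly $\lceil (K-1)/s\rceil$ more batches.*

The proof is in Appendix C. By Proposition 1, the leading constant is optimal when $s$ and $K/s$ are large and $\delta$ is small.

### 4.3 Meeting the Limit in Every Batch

The relay occasionally uses more than $m$ arms. Paying for each such event with extra batches would make the overhead grow with time, and a batch can be recovered only when the stock covers an entire request. We balance these two kinds of event exactly, state by state. Preserving one distribution for every input is also the principle of stationary contention resolution [1].

Assume $s\ge3$. Let $\mathcal Z=\{z\in\mathbb N^K: B\text{ divides }|z|\}$, and call $\ell(z)=|z|/B$ the *level* of $z$. Define a distribution on $\mathcal Z$ by
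$$\pi(z)\propto W(z)\,e^{-\lambda\ell(z)},\qquad W(z)=\prod_a(z_a+1),\qquad\lambda=\frac{s-2}{e}.\tag{3}$$

For a request $p$, the kernel $Q_p(z,\cdot)$ runs the relay on a random part of the stock. It draws each $x_a$ uniformly from $\{0,\dots,z_a\}$ and $\omega$ uniformly from $\Omega_p$, all independently. It returns $z-x+\Psi(x,\omega)$, which has the same level as $z$. Sampling from $Q_p$ is only a planning step and plays no arm.

**Algorithm 1: Stationary Relay**

*Initialization.* Draw $z\sim\pi$. Play $z$ in $\max\{\ell(z),\lceil (K-1)/s\rceil\}$ batches, padding with plays of arm 1 that are not counted in $z$.

*On each request $p$:*

1. With probability $\sigma_p(z)$, play nothing, set $z\leftarrow z-p$, and end the round.
2. Otherwise set $y_0=z-p$. For $k=1,2,\dots$, draw $y_k\sim Q_p(y_{k-1}+p,\cdot)$. *Accept* $y_k$ if $\|y_k-y_0\|_0\le ks+1$. If not, *reject* it and continue.
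3. For the accepted $y_k$, play $y_k-y_0$ in $k$ batches and set $z\leftarrow y_k$.

Lemma 3 shows how to divide these plays into batches from $\mathcal C^K_{B,s}$. It remains to specify the skipping probability. Let $\eta_p(y)$ be the probability that $y$ is drawn and rejected in a round started from $z\sim\pi$. We set
$$\sigma_p(z)=\frac{\eta_p(z-p)}{\pi(z)}\ \text{ if }z\ge p,\qquad \sigma_p(z)=0\ \text{ otherwise}.\tag{4}$$
This is a recursion on the level. Its effect is an exchange: the probability mass rejected at $y$ continues from $y+p$, while an equal mass skips from $y+p$ to $y$.

The main difficulty is to prove that $\sigma_p\le1$, and the weight $W$ is chosen for this purpose. If the requested arms have little stock at $y$, then $y+p$ is more probable than $y$ and can supply all the mass needed. If they have ample stock, rejection at $y$ is rare.

**Theorem 3.** *For $3\le s\le K-1$ and every $B$, Algorithm 1 is a well-defined $s$-emulator. For every fixed request sequence and every $t$, the vector $z$ has distribution $\pi$ after round $t$, and*
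$$\mathbb E[R_t]\le\frac{2eK}{s-2}+\frac Ks+2.\tag{5}$$
*Consequently, for every $0\le s\le K-1$, some $s$-emulator has $\mathbb E[R_t]\le 11K/(s+1)$ for all $t$ and all fixed request sequences.*

The proof is in Appendix D.

### 4.4 Bounding the Stopping Batch at Every Confidence Level

Observation 1 and Theorem 3 give the following.

**Corollary 1.** *For every $B$ and $0\le s\le K-1$, every batched algorithm $\phi$ has an $s$-limited version $\phi'$ with the same output distribution such that, on every instance,*
$$\mathbb E[\beta_{\phi'}]\le\mathbb E[\beta_\phi]+\frac{11K}{s+1}.$$
*In particular, $\phi'$ is $\delta$-PAC whenever $\phi$ is.*

**Tightness.** For Gaussian best-arm identification, let $\beta^*_s(\mu)$ and $\beta^*(\mu)$ be the infima of $\mathbb E_\mu[\beta]$ over $s$-limited and unconstrained $\delta$-PAC algorithms. For every $B$, $\delta$ and $\mu$ with a unique best arm,
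$$\max\Big\{\beta^*(\mu),\ \frac{(1-2\delta)K}{s+1}\Big\}\ \le\ \beta_s^*(\mu)\ \le\ \beta^*(\mu)+\frac{11K}{s+1}.$$
For $B\ge K$, Proposition 1 also gives $\sup_\mu(\beta_s^*(\mu)-\beta^*(\mu))\ge(1-2\delta)K/(s+1)-1$.

**Comparison with the asymptotic bound.** Suppose an algorithm makes $\tau$ plays in $\rho$ rounds of arbitrary sizes. Padding each round to a multiple of $B$ and applying Corollary 1 gives
$$\mathbb E[\beta]\le\frac{\mathbb E[\tau]}{B}+\mathbb E[\rho]+\frac{11K}{s+1},$$
with an unchanged error probability. The finite-confidence bounds of [14] transfer in this way.

For one-parameter exponential families and each $\gamma\in(1,e/2]$, the algorithm Tri-BBAI [9] has $\mathbb E[\tau]\le(\gamma+o(1))T^*(\mu)\log(1/\delta)$ and $\mathbb E[\rho]\le3+o(1)$ as $\delta\to0$. Its error is at most $\delta$ for sufficiently small $\delta$, and $T^*$ is the characteristic time of [8]. Its $s$-limited version therefore has
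$$\mathbb E[\beta]\le(\gamma+o(1))\frac{T^*(\mu)}{B}\log\frac1\delta+\frac{11K}{s+1}+3+o(1).$$
The first term is that of [12, Theorem 2]. The $o(1)$ terms here do not depend on $B$ or $s$, so $B$ may grow with $1/\delta$ at any rate.

## 5 Discussion

With i.i.d. rewards, a limit of $s$ switches per batch costs $O(K/(s+1))$ additional batches in expectation, whatever question the experiment is meant to answer. For large batches, a deterministic emulator pays a further factor of order $\min\{m,\log(2K/m)\}$. Theorem 1 concerns emulators, and does not exclude better deterministic algorithms designed for one particular problem. Our upper bounds make no claim about the two tracking algorithms of [12].

Two questions remain. The probabilities in Eq. (4) are given by a finite recursion, but we know no polynomial-time way to evaluate them. We also do not know whether a strict limit requires a larger leading constant than a limit on average.

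# Appendix

## A Proofs of the Lower Bounds

### A.1 Proof of Proposition 1

We may assume that the algorithm stops almost surely under $\mu$. Let $a^*$ be the best arm, and let $E_a$ be the event that the algorithm stops without playing $a$. Changing only coordinate $a$, choose $\mu'$ under which $a^*$ is suboptimal.

The event that $E_a$ occurs and $a^*$ is returned has the same probability under $\mu$ and $\mu'$, so this probability is at most $\delta$. Under $\mu$, another arm is returned with probability at most $\delta$. Hence $\mathbb P_\mu(E_a)\le2\delta$. The number of distinct arms played is at most $\sum_{b\le\beta}(S^b+1)$, and taking expectations gives the first claim.

For the second claim, use one reward of each arm per batch. Stop after batch $b$ if one empirical mean exceeds all others by more than $2\sqrt{2\ln(4Kb^2/\delta)/b}$. A union bound shows that the error probability is at most $\sum_b\delta/(2b^2)<\delta$. On $\mu=(\Delta,0,\dots,0)$, Gaussian tail bounds give $\sum_{b\ge1}\mathbb P_\mu(\beta>b)\to0$ as $\Delta\to\infty$. ∎

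### A.2 An auxiliary function

In the rest of Appendix A and in Appendix B, assume $1\le s\le K-2$. Put $\xi=s/(m(K-1))$, and define $H$ on $\{0,\dots,K\}$ by
$$H(n)=1-\xi(K-n)\quad(K-m\le n\le K),$$
$$H(n-m)=\Big(1-\frac s{n-1}\Big)H(n)\quad(m\le n\le K).\tag{6}$$
The two formulas agree at $K-m$, and $H(0)=0$. Applying Eq. (6) at $n=r,r-m,\dots,m+1$ gives $H(1)=1/U$.

**Lemma 1.** *The function $H$ is concave, and $h(n)=H(n)/n$ is nonincreasing for $n\ge1$. In particular, $H(n)\ge n/K$ and $U\le K$.*

*Proof.* On $[K-m,K]$, the function $H$ is affine with intercept $1-\xi K=(K-m)/(m(K-1))>0$. So $h$ is positive and nonincreasing there. For $1\le n\le K-m$,
$$h(n)=\frac{H(n+m)}{n+m-1}=h(n+m)\frac{n+m}{n+m-1}.$$
Monotonicity follows by downward induction.

We next prove $H(n-1)+H(n+1)\le2H(n)$ for $1\le n\le K-1$, also by downward induction. Equality holds for $n>K-m$. For $n=K-m$, the claim reads
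$$(1-\xi)\Big(1-\frac s{K-2}\Big)\le1-\frac s{K-1}-\xi,$$
which follows from $\xi\le1/(K-1)$.

For $n<K-m$, let $L=n+m$, and let $f$ be the affine function that agrees with $H$ at $L$ and $L+1$. Then
$$f(1)=L\,H(L)-(L-1)H(L+1)=L(L-1)\big(h(n)-h(n+1)\big)\ge0.$$
The function $g(x)=(1-s/(x-1))f(x)$ is an affine function minus $sf(1)/(x-1)$, so it is concave for $x>1$. We have $H(n)=g(L)$ and $H(n+1)=g(L+1)$. The induction hypothesis gives $H(L-1)\le f(L-1)$, and hence $H(n-1)\le g(L-1)$. The claim follows. ∎

We work with the shifted deficits $v_a=B+P_a-N_a$. An arm is short exactly when $v_a>B$. The total $|v|$ is a multiple of $B$, and it equals $(K-R_t)B$ at the end of round $t$.

### A.3 Proof of Theorem 1

Take a deterministic emulator whose largest overhead is $\Gamma$, and put $u=K-\Gamma$. Call a finite request sequence *extremal* if it ends with overhead $\Gamma$. After an extremal sequence, a request that makes an arm short must be answered by exactly one batch. The longer sequence is then extremal too.

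Let $M(n)$ be the maximum of $v(A)$ over sets $A$ of $n$ arms at the ends of extremal sequences. Then $M(K)=uB$ and $M(1)\le B$. We claim that
$$M(n-m)\ge\Big(1-\frac s{n-1}\Big)M(n)-K\qquad(m<n\le K).\tag{7}$$

Start from a sequence and a set $A$ that attain $M(n)$. Fix $a\in A$, and put $A'=A\setminus\{a\}$ and $\theta=\lceil M(n)/(n-1)\rceil-1$. Then $(n-1)\theta\le M(n)-1$.

It suffices to reach an extremal sequence at which some set of at least $n-m$ arms has average value at least $\theta$. The largest $n-m$ of these values then sum to at least $(n-m)\theta$, which implies Eq. (7). We repeat the following step, maintaining $v(A)\ge M(n)$.

If $v_a\le0$, then $v(A')\ge M(n)$, and $A'$ is the required set. Otherwise $1\le v_a\le B$. Request $B+1-v_a$ plays of $a$, which makes it short. Assign the other $v_a-1$ plays of the request one at a time, each to an arm of $A'$ whose current value is smallest. After this request,
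$$v(A')\ge M(n)-1\ge(n-1)\theta.$$
The emulator answers with one batch. It must contain $a$, so at least $n-m$ arms of $A'$ are left unplayed. In terms of the values just after the request, there are three cases.

*Case I: every arm of $A'$ has value at least $\theta$.* The unplayed arms of $A'$ form the required set.

*Case II: every played arm of $A'$ has value at most $\theta$.* Since $A'$ has average at least $\theta$, its unplayed arms again form the required set.

*Case III: neither holds.* Some arm of $A'$ is still below $\theta$, so each unit requested in $A'$ went to an arm below $\theta$. The request therefore left $\sum_{b\in A'}(v_b-\theta)_+$ unchanged. The batch plays an arm of $A'$ above $\theta$ and reduces this sum by at least one. The request added $B$ to $v(A)$ and the batch removed at most $B$, so the step can be repeated.

The sum in Case III is a nonnegative integer, so that case occurs only finitely often. This proves Eq. (7).

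At $n=K$, Eq. (7) gives a state whose $K-m$ largest values sum to at least $uBH(K-m)-K$. All $K$ of its values sum to $uB$. The sum of the $n$ largest values is concave in $n$, and $H$ is affine on $[K-m,K]$. Therefore $M(r)\ge uBH(r)-K$. Applying Eq. (7) a further $q$ times gives
$$B\ge M(1)\ge uBH(1)-(q+1)K\ge uB/U-K^2.$$
Since $u$ is an integer, $u\le\lfloor U(1+K^2/B)\rfloor$. ∎

## B Proof of Theorem 2

Let $u=\lfloor U(1-K^2/B)\rfloor\ge0$, and define
$$F(n)=uBH(n)+K^2-n^2,\qquad G(j)=uB-F(K-j).$$
By Lemma 1, the second differences of $G$ are at least $2$. Also $F(1)\le B$, and Eq. (6) gives
$$\Big(1-\frac s{n-1}\Big)F(n)\le F(n-m)\qquad(m\le n\le K).\tag{8}$$

As in cup-game analyses [7], we control all partial sums at once. We show that after every request and every batch,
$$v(J)\ge G(|J|)\quad\text{for every set $J$ of arms}.\tag{9}$$
Initially $v_a=B$ for all $a$, and $G(j)\le uBj/K\le jB$ by Lemma 1. Requests only increase $v$.

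Suppose Eq. (9) holds and a batch is played, so that $v_{\max}=\max_av_a>B$. Then $|v|>G(K-1)+B\ge uB$. Since $|v|$ is a multiple of $B$,
$$|v|\ge(u+1)B.\tag{10}$$

Let $T$ be the $m$ selected arms, and let $v'$ be the values after the batch. Choose $J$ to minimize $v'(J)-G(|J|)$, and put $j=|J|$. If $J$ contains no played arm, then $v'(J)=v(J)\ge G(j)$, as required.

Suppose instead that $J$ contains a played arm $a$. For $b\notin J$, minimality gives
$$v'_a\le G(j)-G(j-1),\qquad v'_b\ge G(j+1)-G(j),$$
so $v'_b\ge v'_a+2$. When $a$ received its last play, it had the largest value in $T$. Hence $v'_b\le v'_a+1$ for all $b\in T$, and it follows that $T\subseteq J$.

Let $X=v(J\setminus T)$. The complement $C$ of $J\setminus T$ has $n=K-j+m$ elements, and $T$ holds its $m$ largest values. Put $\kappa=s/(n-1)\le1$. Separating the largest value and using Eq. (10),
$$v(T)\ge v_{\max}+\kappa\big(v(C)-v_{\max}\big)\ge B+\kappa\big(v(C)-B\big)\ge B+\kappa(uB-X).$$
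Since $v'(J)=X+v(T)-B$, Eqs. (9) and (8) give
$$uB-v'(J)\le(1-\kappa)(uB-X)\le(1-\kappa)F(n)\le F(K-j).$$
Thus $v'(J)\ge G(j)$, and Eq. (9) is preserved.

Taking $J$ to be all arms gives $|v|\ge uB-K^2>(u-1)B$, so $|v|\ge uB$. Every batch lowers $|v|$ by $B$. Each round therefore ends, with overhead at most $K-u$.

Now let $B\ge K^3$. Then $UK^2/B\le1$, and together with Theorem 1 we get $|\Gamma-(K-U)|\le2$. By Eq. (1),
$$\ln\frac KU=\sum_{j=1}^q\ln\Big(1+\frac1{jm}\Big)+\ln\frac{KH(r)}r.$$
Here $KH(r)-r=(K-r)(1-\xi K)\in[0,1]$ and $r>m$, so the last term lies in $[0,1/m]$. Since $K/(2m)\le q\le K/m$, the sum is $(\ln(K/m)+O(1))/m$.

This proves the first part of Eq. (2), and the second part when $K/m$ exceeds a sufficiently large constant. For bounded $K/m$, we have $1\le\lceil K/m\rceil-1\le\Gamma\le K\ln(K/U)+2=O(1)$, which completes the proof. ∎

## C The Relay

**Lemma 2.** *Fix a request $p$.*

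*(i) Every arm played by the relay on $(x,\omega)$ lies in $\{\omega_1\}\cup\{a:x_a<p_a\}$.*

*(ii) For each $x'\in\mathbb N^K$, exactly $|\Omega_p|$ pairs $(x,\omega)$ satisfy $\Psi(x,\omega)=x'$.*

*(iii) Let $R\ge1$ be an integer. Let $x$ be uniform on $\{x\in\mathbb N^K:|x|=RB\}$, and let $\omega$ be independent and uniform. Then $\Psi(x,\omega)$ has the distribution of $x$, and the expected number of switches is at most $(K-1)/R$.*

*Proof.* (i) Before an arm $a\ne\omega_1$ is first played, its stock falls by one at each of its requests and never rises. It is first played at a request that finds its stock empty. Hence $x_a<p_a$.

(ii) For $2\le i\le B$, define a map $\iota_i$ on $\mathbb N^K\times\Omega_p$ as follows. Write $(j,a)=(\omega_{i-1},\omega_i)$. If $a\ne j$ and $x_a\ge1$, exchange these two letters and replace $x$ by $x-\mathbb 1_a+\mathbb 1_j$. Otherwise do nothing. This map is an involution, and it preserves $|x|$.

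Apply $\iota_2,\dots,\iota_B$ in order. Just before $\iota_i$, position $i-1$ holds the active arm and position $i$ holds the original $i$-th letter. The stock thus evolves as in the relay. So $\Psi$ is the first component of a bijection of $\mathbb N^K\times\Omega_p$, which proves (ii).

(iii) The pair $(x,\omega)$ remains uniform after each $\iota_i$. A switch at step $i$ requires $x_{\omega_i}=0$ just before that step, which has probability $(K-1)/(RB+K-1)$. Summing over the $B-1$ steps proves the bound. ∎

**Proof of Proposition 2.** Put $R=\lceil(K-1)/s\rceil$ and draw $x$ uniformly with $|x|=RB$. Play $x$ arm by arm. This takes $R$ batches and at most $K-1\le sR$ switches.

Then answer each request with one batch, by running the relay on a fresh uniform word. For any fixed request sequence, Lemma 2(iii) shows that each such batch has at most $s$ switches in expectation. Conditioning on the run of the emulated algorithm, as in Observation 1, proves the claim. ∎

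## D Proof of Theorem 3

### D.1 Dividing plays into batches

The following fact is standard for packing splittable items (compare [5]). The case $s=1$ underlies Walker's alias method [15].

**Lemma 3.** *Let $s,k\ge1$. Every $c\in\mathbb N^K$ with $|c|=kB$ and $\|c\|_0\le ks+1$ is a sum of $k$ elements of $\mathcal C^K_{B,s}$.*

*Proof.* The case $k=1$ is immediate. For $k>1$, list the positive entries, padded with zeros, as $c_1\le\dots\le c_{ks+1}$. By averaging, the first $s$ entries sum to at most $B$, and the last $s+1$ sum to at least $B$.

Let $i$ be the least index with $c_i+\dots+c_{i+s}\ge B$. Then $c_i+\dots+c_{i+s-1}\le B$. Form a batch from all of these $s$ entries and as much of $c_{i+s}$ as is needed. At most $(k-1)s+1$ positive entries remain, and induction applies. ∎

In Algorithm 1, each $y_i-y_{i-1}$ is a batch produced by the relay, so it is nonnegative with total $B$. Lemma 3 therefore justifies step 3, and it also justifies the initialization. Step 2 accepts at the latest when $ks+1\ge K$.

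### D.2 Two properties of the kernel

Fix $p$ and omit it from subscripts. For $y\in\mathcal Z$, and $y'$ with $y'+p\in\mathcal Z$, define
$$\varepsilon_a(y)=\frac{p_a}{y_a+p_a+1},\qquad \widetilde Q(y,y')=\frac{W(y'+p)\,Q(y'+p,y)}{W(y+p)}.$$

**Lemma 4.** *For every $y\in\mathcal Z$, we have $\sum_z\pi(z)Q(z,y)=\pi(y)$. Moreover, for every set $A$ of arms,*
$$\sum_{y'}\widetilde Q(y,y')\,e^{|\operatorname{supp}(y-y')\setminus A|}\le\exp\Big(1+(e-1)\sum_{a\notin A}\varepsilon_a(y)\Big).\tag{11}$$

*Proof.* Given $z$, each pair $(x,\omega)$ with $0\le x\le z$ is drawn with probability $1/(W(z)|\Omega_p|)$. A pair $(x,\omega)$ can lead to $y$ exactly when $\Psi(x,\omega)\le y$. It then does so from the unique state $z=x+y-\Psi(x,\omega)$. Hence, for any function $f$,
$$\sum_zW(z)Q(z,y)f(y-z+p)=\frac1{|\Omega_p|}\sum_{(x,\omega):\,\Psi(x,\omega)\le y}f\big(\Psi(x,\omega)-x+p\big).\tag{12}$$
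For $f=1$, the right side is $W(y)$ by Lemma 2(ii). Since $Q$ preserves the level, the first claim follows.

Now take $f(c)=e^{|\operatorname{supp}(c)\setminus A|}$. Since $\Psi(x,\omega)\ge x-p$, every pair in Eq. (12) has $x\le y+p$. By Lemma 2(i), the right side is at most
$$e\sum_{0\le x\le y+p}e^{|\{a\notin A:\,x_a<p_a\}|}=e\,W(y+p)\prod_{a\notin A}\big(1+(e-1)\varepsilon_a(y)\big).$$
Dividing by $W(y+p)$ and using $1+x\le e^x$ gives Eq. (11). ∎

### D.3 The skipping probabilities are valid

Consider one round started from $z\sim\pi$. The draw $y_k$ has level $\ell(z)+k-1$, so no state is drawn twice. Furthermore, $\eta$ on level $\ell$ depends only on $\sigma$ on levels at most $\ell$.

On level $0$ we have $\sigma=0$. Assume that Eq. (4) defines values in $[0,1]$ on all levels up to $\ell$. To extend this to level $\ell+1$, we must prove
$$\eta(y)\le\pi(y+p)\qquad\text{for all $y\in\mathcal Z$ of level }\ell.\tag{13}$$

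Set $\eta=0$ outside $\mathcal Z$. The kernel is called at a state $w$ of level $\ell$ in one of two ways: the round starts at $w$ and does not skip, or $w-p$ is rejected. The total probability is
$$\pi(w)(1-\sigma(w))+\eta(w-p)=\pi(w).$$
By Lemma 4,
$$\mathbb P(y\text{ is drawn})=\pi(y).\tag{14}$$

*Case I: $\pi(y+p)\ge\pi(y)$.* Then Eq. (13) follows from Eq. (14).

*Case II: $\pi(y+p)<\pi(y)$.* Then
$$\sum_a\varepsilon_a(y)\le-\sum_a\ln\big(1-\varepsilon_a(y)\big)=\ln\frac{W(y+p)}{W(y)}<\lambda.\tag{15}$$

Let $\eta_k(y)$ be the probability that $y$ is the $k$-th draw and is rejected. This requires $\|y-y_0\|_0\ge ks+2$. We drop the conditions that the round does not skip and that the earlier draws are rejected. With $y_k=y$, this gives
$$\begin{aligned}
\eta_k(y)&\le e^{-ks-2}\sum_{y_0,\dots,y_{k-1}}\pi(y_0+p)\,e^{\|y-y_0\|_0}\prod_{i=1}^kQ(y_{i-1}+p,y_i)\\
&=\pi(y+p)\,e^{\lambda k-ks-2}\sum_{y_0,\dots,y_{k-1}}e^{\|y-y_0\|_0}\prod_{i=1}^k\widetilde Q(y_i,y_{i-1}).
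\end{aligned}$$
The equality holds because the factors $W$ telescope and $y_0+p$ lies $k$ levels below $y+p$.

On every contributing path, $y_0\le y_1\le\dots\le y_k$. Writing $A_i=\operatorname{supp}(y-y_i)$, we therefore have
$$\|y-y_0\|_0=\sum_{i=1}^k\big|\operatorname{supp}(y_i-y_{i-1})\setminus A_i\big|.$$
Outside $A_i$, the vectors $y_i$ and $y$ agree. So $\sum_{a\notin A_i}\varepsilon_a(y_i)<\lambda$ by Eq. (15).

Now sum over $y_0$, then over $y_1$, and so on, applying Eq. (11) each time. Each of the $k$ sums contributes a factor of at most $e^{1+(e-1)\lambda}$. Since $e\lambda=s-2$,
$$\eta_k(y)\le\pi(y+p)\,e^{-2+k(e\lambda+1-s)}=\pi(y+p)\,e^{-2-k}.$$
Summing over $k\ge1$ proves Eq. (13) and completes the induction.

### D.4 Invariance and the overhead

A round can end at $y$ in two ways. By Eq. (14), it accepts $y$ with probability $\pi(y)-\eta(y)$. It skips from $y+p$ with probability $\pi(y+p)\sigma(y+p)=\eta(y)$. The total is $\pi(y)$. This holds for every $p$, so $z\sim\pi$ after each round of any fixed request sequence.

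The overhead equals $\ell(z)$ plus the initial padding, and the padding is at most $\lceil(K-1)/s\rceil\le K/s+1$ batches. It remains to bound $\mathbb E_\pi[\ell(z)]$.

The weight $W(z)$ counts the ways to write $z$ as an ordered sum of two vectors in $\mathbb N^K$. Hence
$$\mathbb P(\ell(z)=n)\propto\binom{nB+2K-1}{2K-1}e^{-\lambda n}.$$
For $n\ge1$, it follows that
$$\frac{\mathbb P(\ell(z)=n+1)}{\mathbb P(\ell(z)=n)}\le e^{-\lambda}\Big(1+\frac1n\Big)^{2K-1}.$$

Let $Y$ have the gamma density $g(x)\propto x^{2K-1}e^{-\lambda x}$. On $(n-1,n]$, the ratio $g(x+1)/g(x)$ is at least the right side above. Thus $\lceil Y\rceil$ dominates the law of $\ell(z)$ given $\ell(z)\ge1$ in likelihood ratio, and hence stochastically. Therefore
$$\mathbb E_\pi[\ell(z)]\le\mathbb E[Y]+1=\frac{2eK}{s-2}+1,$$
which proves Eq. (5).

For $s\ge11$, using $K\ge s+1$, the right side of Eq. (5) is at most
$$\Big(\frac{8e}3+\frac{12}{11}+2\Big)\frac K{s+1}<\frac{11K}{s+1}.$$
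For $s\le10$, the single-arm emulator has overhead at most $K-1<11K/(s+1)$. ∎
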